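\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{url}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem*{Prop1a}{Proposition 1a}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf Pr}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{\operatorname{tr}}
\title[Bounds on antichains of higher rank]{Bounds on antichains of higher rank via random hyperplane arrangements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The integer solutions of a system $Ax=b$ form an antichain in many coordinatewise orders at once, one for each sign pattern in the row space of $A$. We ask how large a set with this property can be if the equations themselves are forgotten.

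We prove that if the $n$ columns of a real matrix $A$ can be partitioned into $p$ linearly independent sets, then such a set has at most $\binom{p}{p/2}^{n/p}$ points in $\{0,1\}^n$. The bound is best possible when $p$ is even and divides $n$, and for even $p\ge4$ we determine all cases of equality. It contains both Sperner's theorem for a ground set of even size and the sharp form of Hal\'asz's inequality due to Ferber, Jain and Zhao. When the columns split into $p$ bases, we also bound the mass of such a set under products of uniform or geometric distributions with variances bounded away from $0$ and $\infty$. Here the constant per dimension is asymptotically sharp as $p\to\infty$, uniformly in the number of equations.
\end{abstract}
\maketitle

\section{Introduction}

Let $P=\{x\in\R^n: x\ge0,\ Ax=b\}$ be a polytope, where $A$ is an $m\times n$ matrix. Barvinok and Hartigan \cite{BH} showed that
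$$|P\cap\Z^n|=e^{H(X)}\,\PP[AX=b],$$
where $X$ is a suitable vector of independent geometric random variables and $H(X)$ is its entropy. Upper bounds on $|P\cap\Z^n|$ thus become a problem of Littlewood--Offord type.

Shapiro \cite{Shapiro} gave two bounds of order $p^{-m/2}$ for this probability, for fixed $m$, when the columns of $A$ split into $p$ bases of $\R^m$. One allows the bases to differ, and is proved by Fourier analysis. The other has a better constant and is proved by Sperner theory, but it requires all $p$ bases to be the same. In that periodic case the system separates into $m$ single equations, and the solutions of each form an antichain in a product of chains. Shapiro offers this second bound as an indication of what combinatorics might contribute to the problem.

This raises a question. When the bases differ, the system no longer separates, but $P\cap\Z^n$ is still an antichain, and in many orders simultaneously. \emph{Does this order-theoretic property alone force the bound which holds in the periodic case?} We show that it does: exactly in the Boolean cube when $p$ is even, and asymptotically for products of chains and for geometric weights.

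\section{Summary of results}

\subsection{Definitions and notation}
The columns of a real $m\times n$ matrix $A$ are denoted by $a_1,\dots,a_n$.

\begin{Def}
Distinct points $x,y\in\Z^n$ are \emph{$A$-comparable} if there is $t\in\R^m$ such that
$$(x_j-y_j)\langle a_j,t\rangle>0\qquad\text{whenever }x_j\ne y_j.$$
An \emph{$A$-antichain} is a subset of $\Z^n$ in which no two points are $A$-comparable.
\end{Def}

For $A=(1,\dots,1)$ this is the usual notion of an antichain. For comparable points we have $\langle A(x-y),t\rangle>0$, so every \emph{fiber} $\{x\in\Z^n:Ax=b\}$ is an $A$-antichain. The definition depends only on the oriented matroid of $A$.

We write $\binom{p}{p/2}:=\Gamma(p+1)/\Gamma(p/2+1)^2$, whether $p$ is even or odd. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_m$ is the standard normal density on $\R^m$.

\subsection{Results}

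\begin{Thm}
Suppose that the $n$ columns of $A$ can be partitioned into $p$ linearly independent sets. Then every $A$-antichain $F\subseteq\{0,1\}^n$ satisfies
$$|F|\quad\le\quad\binom{p}{p/2}^{n/p}.$$
For even $p\ge4$, equality holds if and only if the following is true after replacing $(a_j,x_j)$ by $(-a_j,1-x_j)$ for some indices $j$. The columns fall into $n/p$ blocks of size $p$; the blocks lie on rays with linearly independent directions; and $F$ consists of all points with exactly $p/2$ ones in each block.
\end{Thm}

\begin{Cor}
Let a loopless multigraph with $n$ edges be the union of $p$ forests. Each of the following families has at most $\binom{p}{p/2}^{n/p}$ members.
\begin{enumerate}
\item Any family of orientations such that, for every two of them, some directed cycle of one is reversed in the other.
\item Given edge weights of size at least $1$ and an open interval $J_v$ of length $2$ for each vertex $v$, the family of orientations in which the outgoing weight minus the incoming weight at $v$ lies in $J_v$ for every $v$.
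\end{enumerate}
\end{Cor}

\begin{Thm}
For every $K>1$ there is a constant $C=C(K)$ with the following property. Suppose that the columns of $A$ can be partitioned into $p\ge2$ bases of $\R^m$. Let $X_1,\dots,X_n$ be independent, each either geometric or uniform on an interval of integers, with variances $\sigma_j^2\in[1/K,K]$. Then every $A$-antichain $F\subseteq\Z^n$ satisfies
$$\PP[X\in F]\quad\le\quad\exp\Big(\frac{Cm\ln p}{\sqrt p}\Big)\,(2\pi p)^{-m/2}\prod_{j=1}^n\sigma_j^{-1/p}.$$
\end{Thm}

(The constant $2\pi$ cannot be increased, as one sees by applying the local limit theorem to a fiber of a periodic matrix.)

\subsection{Plan of paper}
Section 3 compares these results with earlier work and gives examples. In section 4 we reduce Theorem 1 and Corollary 1 to an inequality for random half-spaces, Proposition 1a. That inequality is the main part of the argument and is proved in section 5. Section 6 contains the proof of Theorem 2.

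\section{Discussion and examples}

For $m=1$ and even $n=p$, Theorem 1 is Sperner's theorem \cite{Sperner}, which Erd\H os \cite{Erdos} used to solve the Littlewood--Offord problem. The higher-dimensional theory began with Hal\'asz \cite{Halasz}, whose method is Fourier analytic; see also \cite{Howard}.

The result closest to ours is due to Ferber, Jain and Zhao \cite[Theorem 1.11]{FJZ}. If the columns of $A$ are partitioned into an even number $p$ of sets, of ranks $r_1,\dots,r_p$, they show that a fiber occupies at most a fraction
$$\Big(2^{-p}\binom{p}{p/2}\Big)^{(r_1+\dots+r_p)/p}$$
of the Boolean cube. Theorem 1 gives the same bound for every $A$-antichain: fix all coordinates outside a maximal independent subset of each part. Their proof applies H\"older's inequality to the Fourier integral for $\PP[AX=b]$, and a general antichain has no such integral. Our contribution is the passage from fibers to antichains with no loss in the constant, together with the cases of equality.

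Gunby, He, Narayanan and Spiro \cite{GHNS} found an order-theoretic strengthening of a different theorem of Hal\'asz, on a single equation whose coefficients satisfy no short relations. Their bound concerns ordinary antichains of large minimum distance, and holds up to a constant factor. For $m=1$, asymptotic and weighted Sperner theorems are well developed \cite{Engel,YY}. We know of no earlier study of $A$-antichains for general $A$.

Our proof starts from Lubell's idea \cite{Lubell} that a random maximal chain meets an antichain at most once. We replace the chain by the set of regions of a random hyperplane arrangement. The probability that a given region appears is explicit for a chain, but not for an arrangement, and most of the work consists in estimating it.

\subsection{Examples}
Antichains are much less rigid than fibers. Even for a periodic matrix with two blocks, one may choose an ordinary antichain in the first block and then, for each of its members, a different antichain in the second. For another example, let $a_j=(1,j,\dots,j^{m-1})$ and $n=pm$. Theorem 1 then says that at most $\binom p{p/2}^m$ binary words of length $n$ can have the property that the nonzero entries of each difference change sign at least $m$ times.

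For two vertices joined by an even number $p$ of edges, Corollary 1(2) is the small ball inequality of Erd\H os. For even $p$ it is attained by any tree whose edges are each repeated $p$ times, with unit weights. By contrast, the small ball bounds of \cite{Halasz,Howard,FJZ}, which apply to general vectors, involve dimension-dependent constants.

For odd $p=2k+1\ge3$, one cannot replace $\binom p{p/2}$ by $\binom pk$ in Theorem 1, even for fibers. Take $2k$ copies each of $(1,0)$ and $(0,1)$, and two copies of $(1,1)$. These vectors split into $p$ bases, and the fiber over $(k+1,k+1)$ has
$$2\binom{2k}{k}^2+2\binom{2k}{k-1}^2\quad>\quad\binom{p}{k}^2$$
points in the cube. We do not determine the exact maximum for odd $p$.

Finally, suppose that the columns split into $p$ bases. Theorem 2 bounds an $A$-antichain in $\{0,\dots,N-1\}^n$, for fixed $N\ge2$, by
$$N^n\Big((1+o(1))\,\frac{\pi p}{6}(N^2-1)\Big)^{-m/2}\qquad(p\to\infty),$$
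uniformly in $m$ and $A$. This is the expression which appears in \cite[Theorem 3]{Shapiro} for periodic matrices. With $F=P\cap\Z^n$ and geometric $X_j$, Theorem 2 also bounds the probability $\PP[AX=b]$ of the introduction.

\section{Proofs of Theorem 1 and Corollary 1}

By a \emph{$p$-frame} we mean an $m\times pm$ matrix $U$ whose columns $u_j$ are unit vectors with $\sum_ju_ju_j^T=p\,\Id$. The following lemma is a limiting form of the normalization of Barthe \cite{Barthe} and Forster \cite{Forster}.

\begin{Lem}
If the columns of $A$ split into $p$ bases of $\R^m$, then there is a $p$-frame $U$ such that every $A$-antichain is a $U$-antichain.
\end{Lem}

{\sl Proof.}\quad For invertible $T$ put $\Psi(T):=\sum_j\ln|Ta_j|-p\ln|\det T|$. Hadamard's inequality, applied to each basis, shows that $\Psi$ is bounded below. Choose a minimizing sequence $T_k$ along which each $T_ka_j/|T_ka_j|$ converges, say to $u_j$. For every invertible $S$,
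$$\sum_j\ln|Su_j|-p\ln|\det S|=\lim_k\big(\Psi(ST_k)-\Psi(T_k)\big)\ge0.$$
Differentiation at $S=\Id$ gives $\sum_ju_ju_j^T=p\,\Id$. If $t$ shows that two points are $U$-comparable, then $T_k^Tt$ shows that they are $A$-comparable for large $k$. $\square$

Let
$$\kappa:=\int_0^1\big(w(1-w)\big)^{p/2}\,dw=\frac1{(p+1)\binom p{p/2}}.$$
Let $h:\R\to\R$ be the increasing map which carries the standard normal distribution to the distribution with density $\kappa^{-1}\varphi(y)(\Phi(y)\Phi(-y))^{p/2}$. It is an odd diffeomorphism, and
\begin{equation}\label{eq:h}
h'(t)\,\varphi(h(t))\,\big(\Phi(h(t))\Phi(-h(t))\big)^{p/2}=\kappa\,\varphi(t).
\end{equation}
Let $g_1,\dots,g_n$ be independent standard normal variables, and define
$$\Pi(U):=\PP\big[\text{there is $t\in\R^m$ with }h(\langle u_j,t\rangle)>g_j\text{ for all }j\big].$$

\begin{Prop1a}
If $p\ge3$ and $U$ is a $p$-frame in $\R^m$, then $\Pi(U)\ge\binom p{p/2}^{-m}$. The inequality is strict unless $\langle u_i,u_j\rangle\in\{0,1,-1\}$ for all $i,j$.
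\end{Prop1a}

{\sl Proof of Theorem 1.}\quad Two points which differ only on an independent set of columns are comparable. Hence $|F|\le1$ if $p=1$, and $|F|\le2^{n/2}$ if $p=2$. Assume from now on that $p\ge3$.

Suppose first that the columns split into $p$ bases, and take $U$ from Lemma 1. For $x\in\{0,1\}^n$ let $\mathcal E_x$ be the event that some $t\in\R^m$ satisfies
$$(2x_j-1)\big(h(\langle u_j,t\rangle)-g_j\big)>0\qquad(1\le j\le n).$$
If $\mathcal E_x$ and $\mathcal E_y$ both occur, with points $t$ and $t'$, then $(x_j-y_j)\langle u_j,t-t'\rangle>0$ whenever $x_j\ne y_j$. The events $\mathcal E_x$, $x\in F$, are therefore disjoint, so
\begin{equation}\label{eq:lym}
\sum_{x\in F}\PP[\mathcal E_x]\le1.
\end{equation}
Since $h$ is odd, $\PP[\mathcal E_x]$ is the value of $\Pi$ on the $p$-frame with columns $(2x_j-1)u_j$. Proposition 1a now gives $|F|\le\binom p{p/2}^m$.

If $p$ is even and equality holds, then all $\langle u_i,u_j\rangle$ lie in $\{0,\pm1\}$. After changing signs and complementing the corresponding coordinates, $U$ consists of an orthonormal basis repeated $p$ times. Then $\PP[\mathcal E_x]=\prod_{i=1}^m\binom p{k_i}^{-1}$, where $k_i$ is the number of ones of $x$ in the $i$th block. By \eqref{eq:lym}, $F$ is the set of all $x$ with every $k_i=p/2$.

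In the general case, let $A'$ be the block diagonal matrix formed from $p$ copies of $A$. Then $F^p$ is an $A'$-antichain. By shifting the given partition cyclically from one copy to the next, we split the columns of $A'$ into $p$ independent sets of size $n$. A generic linear map $T:\R^{pm}\to\R^n$ turns these sets into bases, and $F^p$ is also a $TA'$-antichain. Thus $|F|^p\le\binom p{p/2}^n$, as required.

If $p$ is even and equality holds here, then $F^p$ is a product of middle layers after complementing some coordinates. For any two indices in one block, $F^p$ contains two points which differ exactly by exchanging a $0$ and a $1$ at those indices. These points are not $A'$-comparable, so the two corresponding columns of $A'$, with their signs adjusted, lie on a common ray. In particular, each block lies within one copy of $A$. Each of the $p$ independent sets of columns of $A$ must contain exactly one member of each block in that copy, so the rays are independent. This is the structure stated in the theorem. Conversely, in that structure no two points of $F$ are comparable, and $|F|=\binom p{p/2}^{n/p}$. $\blacksquare$

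{\sl Proof of Corollary 1.}\quad Let $A$ be the signed incidence matrix, and identify orientations with points of $\{0,1\}^n$. Forests give independent sets of columns. If two orientations are $A$-comparable, then the edges on which they differ, directed as in the first orientation, form a nonempty acyclic digraph. This is impossible in (1). It is also impossible in (2), because that digraph has a source with an outgoing edge, and at this vertex the two net outflows differ by at least $2$. So Theorem 1 applies to both families. $\blacksquare$

\section{Proof of Proposition 1a}

In subsection 5.1 we state five lemmas and deduce the proposition. The lemmas are proved in subsection 5.2. Throughout, $p\ge3$ and
$$\theta:=\frac p{p+1},\qquad\eta:=\frac1{p+4}\le\frac17,\qquad\beta:=\frac34\eta,\qquad r_{ij}:=\langle u_i,u_j\rangle.$$

\subsection{Supporting results and proof of Proposition 1a}

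Let $\mu(y)$ and $v(y)$ be the mean and variance of an $N(y,1)$ variable conditioned to be positive. Put $f:=\mu\circ h$. Let $f_k$ and $h_k$, $k\ge0$, be the coefficients of $f$ and $h$ in the orthonormal Hermite basis. For a standard normal variable $Z$, define
$$\rho:=\E f(Z)^2,\qquad\bar v:=\E\,v(h(Z)),\qquad\chi(r):=\frac1\rho\sum_{k\ge0}f_k^2\,r^{k+1}.$$

\begin{Lem}
We have $\rho\ge2/\pi$, $\ \bar v\le0.63\rho$, and $\sum_{k\ge1}kf_k^2\le\beta\rho$.
\end{Lem}

For a set $I$ of indices, $U_I$ denotes the corresponding submatrix of $U$. Choose a random $m$-element set $B$ with probability $p^{-m}\det(U_B)^2$; these numbers sum to $1$ by the Cauchy--Binet formula. Form $I\subseteq B$ by keeping each element independently with probability $\theta$. The set $B$ is determinantal \cite{Lyons}, and
\begin{equation}\label{eq:marg}
\PP[j\in I]=\frac\theta p,\qquad\PP[i,j\in I]=\frac{\theta^2}{p^2}(1-r_{ij}^2)\quad(i\ne j).
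\end{equation}
For $t\in\R^m$ write
$$t_j:=\langle u_j,t\rangle,\qquad y_j:=h(t_j),\qquad G(t):=\frac1p\sum_{j=1}^ny_ju_j,$$
and put $c_0:=(\theta f_0/p)\sum_ju_j$.

\begin{Lem}
With the expectation taken over $(B,I)$,
$$\Pi(U)\ge(p+1)^m\,\E\int_{\R^m}\int_{(0,\infty)^I}\varphi_m\big(U_Is-G(t)-c_0\big)\prod_{j\in B}h'(t_j)\prod_{j\in I}\varphi(y_j)\prod_{j\notin I}\Phi(y_j)\,ds\,dt.$$
\end{Lem}

We estimate this integral by making $t$ and $s$ random as well.

\begin{Def}
Write $\E_j$ for expectation conditioned on $j\in I$. For $j\in I$, put
$$\zeta_j:=\frac{\prod_{i\in I\setminus j}(1-\eta r_{ij})}{\E_j\prod_{i\in I\setminus j}(1-\eta r_{ij})},\qquad\xi_j:=\zeta_j-1,\qquad L_j:=\sum_{i\in I\setminus j}\chi(r_{ij}).$$
Let $t$ be standard normal in $\R^m$ and independent of $(B,I)$. Given $B,I,t$, let the variables $S_j$, $j\in I$, be independent, with $S_j$ distributed as $N(y_j,1)$ conditioned to be positive. Put $s_j:=\zeta_jS_j$ for $j\in I$, and $S_j:=0$ for $j\in B\setminus I$. Finally, let
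$$\Delta:=\E\Big[\sum_{j\in B}(S_j-y_j)^2-|U_Is-G(t)-c_0|^2+2\sum_{j\in I}\ln\zeta_j\Big].$$
\end{Def}

\begin{Lem}
We have $\Pi(U)\ge\binom p{p/2}^{-m}e^{\Delta/2}$.
\end{Lem}

Let $P_j$ be the orthogonal projection onto $u_j^\perp$, and let $\|\cdot\|_F$ be the Frobenius norm. Define
$$d_j:=\frac\theta p\sum_ir_{ij}^2(1-r_{ij}^2),\qquad R_j:=\frac\theta p\sum_ir_{ij}\,P_ju_iu_i^TP_j,\qquad\tau_j:=\|R_j\|_F^2.$$

\begin{Lem}
We have
$$\Delta\ge\frac{\rho\theta}p\sum_{j=1}^n\Big((1-\beta)\tau_j-\beta d_j+\E_j\big[\pi\ln\zeta_j-(p+0.63)\xi_j^2-2\xi_jL_j\big]\Big).$$
\end{Lem}

\begin{Lem}
For every $j$,
\begin{align*}
\E_j\ln\zeta_j&\ge-0.56\,\eta^2d_j,\\
\E_j\,\xi_j^2&\le1.025\,\eta^2(d_j+1.12\,\tau_j),\\
-2\,\E_j\,\xi_jL_j&\ge(2-4\beta-0.024)\,\eta d_j-\tfrac23\tau_j.
\end{align*}
\end{Lem}

{\sl Proof of Proposition 1a.}\quad Substitute Lemma 6 into the $j$th summand of Lemma 5, and note that $(p+0.63)\eta=1-3.37\eta$. The coefficient of $\tau_j$ is at least
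$$1-\tfrac34\eta-\tfrac23-1.148\,\eta\quad>\quad0.06.$$
Since $0.56\pi<1.76$, the coefficient of $\eta d_j$ is at least
$$2-3\eta-0.024-\tfrac34-1.76\,\eta-1.025\,(1-3.37\eta)\quad\ge\quad0.201-1.31\,\eta\quad>\quad0.01.$$
Hence $\Delta\ge0$, and $\Delta>0$ unless every $d_j$ vanishes. The latter happens only when all $r_{ij}\in\{0,\pm1\}$. Lemma 4 completes the proof. $\blacksquare$

{\sl Remarks.} The choices above come from the case $m=1$, with $p/2$ columns of each sign. There Lemma 3 marks the median of $p+1$ independent normal variables, which explains both $h$ and $\theta$. For other frames, the correlations between the $t_j$ produce the unfavorable term $-\beta d_j$. The factors $\zeta_j$ recover this loss, by shrinking $s_j$ when $u_j$ is positively correlated with the other vectors in $I$.

\subsection{Proofs of preceding lemmas}~

{\sl Proof of Lemma 2.}\quad With $\lambda:=\varphi/\Phi$, we have
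$$\mu=y+\lambda,\qquad\lambda'=-\lambda\mu,\qquad v=\mu'=1-\lambda\mu\in(0,1),\qquad\mu v'=(1-v)(\mu^2-v).$$
Sampford \cite{Sampford} proved that $\lambda$ is convex. Thus $\mu$ is convex, $v$ is increasing, and $v\le\mu^2$. It follows that $v/\mu\to0$ as $y\to\pm\infty$. At a critical point of $v/\mu$ we have $\mu v'=v^2$. This gives $(1-v)\mu^2=v$, and so $(v/\mu)^2=v(1-v)\le1/4$. Therefore
\begin{equation}\label{eq:vmu}
v\le\mu/2\quad\text{on }\R.
\end{equation}
Jensen's inequality gives $\sqrt\rho\ge f_0\ge\mu(0)=\sqrt{2/\pi}$. By \eqref{eq:vmu}, $\bar v\le\frac12\sqrt\rho\le\frac12\sqrt{\pi/2}\,\rho\le0.63\rho$.

The formula $v=1-\lambda(y+\lambda)$ gives the following values, rounded up:
$$\begin{array}{c|ccccccc}
y&-3&-2&-1&0&1&2&3\\ \hline
v(y)&0.071&0.115&0.200&0.364&0.630&0.887&0.987
\end{array}$$
Using monotonicity on each of $[0,1]$, $[1,2]$, $[2,3]$ and $[3,\infty)$, we obtain $v(y)+v(-y)\le10/9$ for all $y$. The density of $h(Z)$ is therefore $e^{-V}$, where
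$$V''(y)=1+\frac p2\big(2-v(y)-v(-y)\big)\ge1+\frac{4p}9.$$
Caffarelli's contraction theorem \cite{Caffarelli} states that if $V''\ge a>0$, then the increasing map from the standard normal distribution to $e^{-V}$ has derivative at most $a^{-1/2}$. Together with \eqref{eq:vmu}, it gives
$$(f')^2\le\frac{f^2}{4(1+4p/9)}\le\beta f^2,$$
where the last step uses $p\ge3$. Finally, $\sum_kkf_k^2=\E f'(Z)^2$. $\square$

{\sl Proof of Lemma 3.}\quad Let $c\in\R^m$ be independent of $g$, with density $\varphi_m(c+c_0)$. Consider the following data: a set $I$ indexing linearly independent columns, a point $t\in\R^m$, numbers $s_j>0$ for $j\in I$, and numbers $g_j<y_j$ for $j\notin I$. Map these data to $(g,c)$ by setting
$$g_j:=y_j\quad(j\in I),\qquad c:=G(t)-U_Is.$$
The resulting $g$ lies in the event defining $\Pi(U)$, since we may move $t$ slightly so as to increase every $t_j$ with $j\in I$.

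We claim that this map is injective. Suppose that data with $(I,t,s)$ and $(I',t',s')$ have the same image. Then $t_j\le t_j'$ for $j\in I$ and $t_j'\le t_j$ for $j\in I'$, so
$$\langle G(t)-G(t'),t-t'\rangle=\sum_{j\in I}s_j(t_j-t_j')+\sum_{j\in I'}s_j'(t_j'-t_j)\le0.$$
The left side is $p^{-1}\sum_j(h(t_j)-h(t_j'))(t_j-t_j')$, which is positive unless $t=t'$. Thus $t=t'$. Then $I=\{j:g_j=y_j\}=I'$, and $s=s'$ by independence.

The derivative of $G$ is the positive definite matrix $G'=p^{-1}\sum_jh'(t_j)u_ju_j^T$. For fixed $I$, the absolute Jacobian of our map is
$$\prod_{j\in I}h'(t_j)\cdot\det G'\cdot\det\big(U_I^T(G')^{-1}U_I\big).$$
The product of the two determinants is the coefficient of $\prod_{j\in I}z_j$ in the polynomial $\det(G'+\sum_{j\in I}z_ju_ju_j^T)$. By Cauchy--Binet, the Jacobian therefore equals
$$\sum_{B\supseteq I,\ |B|=m}p^{|I|-m}\det(U_B)^2\prod_{j\in B}h'(t_j).$$
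Here $p^{|I|-m}\det(U_B)^2$ is $(p+1)^m$ times the probability of the pair $(B,I)$. Integrating the density of $(g,c)$ over the image of the map proves the lemma. $\square$

{\sl Proof of Lemma 4.}\quad Given $(B,I)$, the density of $(t,s)$ in Definition 2 is
$$\varphi_m(t)\prod_{j\in I}\frac{\varphi(s_j/\zeta_j-y_j)}{\zeta_j\Phi(y_j)}.$$
Dividing the integrand of Lemma 3 by this density, we find that $\Pi(U)\ge(p+1)^m\,\E[Q_1Q_2]$, where
$$Q_1:=\frac{\prod_{j=1}^n\Phi(y_j)\prod_{j\in B}h'(t_j)\varphi(y_j)}{\varphi_m(t)},\qquad Q_2:=\frac{\varphi_m(U_Is-G(t)-c_0)\prod_{j\in I}\zeta_j}{\prod_{j\in B}\varphi(S_j-y_j)}.$$
Each $t_j$ is standard normal and independent of $B$. Since $n=pm$ and $h$ is odd, \eqref{eq:h} gives $\E\ln Q_1=m\ln\kappa$. Also $\E\ln Q_2=\Delta/2$. The lemma follows from Jensen's inequality and the value of $\kappa$. $\square$

{\sl Proof of Lemma 5.}\quad Put $T_k:=p^{-2}\sum_{i,j}r_{ij}^k$. Then $T_k=|p^{-1}\sum_ju_j^{\otimes k}|^2\ge0$ and $T_2=m$. Let $D:=T_2-T_4$.

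We use Mehler's formula: for square-integrable $\phi,\psi$ with Hermite coefficients $\phi_k,\psi_k$, one has $\E[\phi(t_i)\psi(t_j)]=\sum_k\phi_k\psi_kr_{ij}^k$. Combined with \eqref{eq:marg} and $\E_j\zeta_j=1$, it yields
\begin{align*}
\E\sum_{j\in B}(S_j-y_j)^2&=m\theta(\rho+\bar v)+\sum_k(h_k^2-2\theta f_kh_k)T_2,\\
\E\big[|G|^2-2\langle U_Is,G\rangle\big]&=\sum_k(h_k^2-2\theta f_kh_k)T_{k+1},\\
\E|U_Is|^2&=(\rho+\bar v)\Big(m\theta+\E\sum_{j\in I}\xi_j^2\Big)+\rho\,\E\sum_{i\ne j\in I}\zeta_i\zeta_j\chi(r_{ij}),\\
\rho\,\E\sum_{i\ne j\in I}\chi(r_{ij})&=\theta^2\sum_kf_k^2(T_{k+1}-T_{k+3}).
\end{align*}
(Sums over $i\ne j$ run over ordered pairs.) Moreover, $\E[U_Is-G]=c_0$ and $|c_0|^2=\theta^2f_0^2T_1$. Consequently $\Delta=\Delta_0+\Delta_1$, where
\begin{align*}
\Delta_0&:=\theta^2f_0^2T_3+\sum_{k\text{ odd}}(h_k^2-2\theta f_kh_k)(T_2-T_{k+1})-\theta^2\sum_{k\ge1}f_k^2(T_{k+1}-T_{k+3}),\\
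\Delta_1&:=\E\Big[\sum_{j\in I}\big(2\ln\zeta_j-(\rho+\bar v)\xi_j^2-2\rho\,\xi_jL_j\big)-\rho\sum_{i\ne j\in I}\xi_i\xi_j\chi(r_{ij})\Big].
\end{align*}

For odd $k$ we have $T_2\ge T_{k+1}$ and $h_k^2-2\theta f_kh_k\ge-\theta^2f_k^2$. The terms of index $k$ in $\Delta_0$ thus total at least $-\theta^2f_k^2(T_2-T_{k+3})$. Also $T_2-T_{k+3}\le kD$, since $1-r^{k+1}\le\frac{k+1}2(1-r^2)$ for $|r|\le1$. For even $k\ge2$ we have $T_{k+1}-T_{k+3}\le D$. By Lemma 2,
$$\Delta_0\ge\rho\theta^2\big((1-\beta)T_3-\beta D\big).$$
Now $\theta^2D=\frac\theta p\sum_jd_j$. Removing the projections $P_j$ cannot decrease $\|R_j\|_F$, and $\sum_jr_{ij}r_{lj}=p\,r_{il}$. Hence
$$\frac\theta p\sum_j\tau_j\le\frac{\theta^3}{p^3}\sum_{i,l,j}r_{ij}r_{lj}r_{il}^2=\theta^3T_3\le\theta^2T_3.$$
This accounts for the first two terms in the lemma.

For $\Delta_1$, fix $I$ and average over $t$ only. Since $U$ has operator norm $\sqrt p$,
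$$\rho\sum_{i,j\in I}\xi_i\xi_j\chi(r_{ij})=\E_t\Big|\sum_{j\in I}\xi_jf(t_j)u_j\Big|^2\le p\rho\sum_{j\in I}\xi_j^2.$$
The diagonal terms on the left total $\rho\sum_j\xi_j^2$. Therefore
$$\Delta_1\ge\frac\theta p\sum_j\E_j\big[2\ln\zeta_j-(p\rho+\bar v)\xi_j^2-2\rho\,\xi_jL_j\big].$$
To finish, use $\E_j\ln\zeta_j\le0$ together with $2\le\pi\rho$ and $\bar v\le0.63\rho$. $\square$

{\sl Proof of Lemma 6.}\quad Fix $j$, and abbreviate $r_{ij},R_j,d_j,\tau_j,\zeta_j,\xi_j,L_j$ by omitting $j$. Put $w_i:=\sqrt{\theta/p}\,P_ju_i$. For a real sequence $z=(z_i)$, let $W[z]:=\sum_iz_iw_iw_i^T$. Then $R=W[r]$ and $d=\tr W[r^2]\le1$. Since $\sum_iw_iw_i^T=\theta P_j$, the eigenvalues of $R$ lie in $[-1,1]$, and
\begin{equation}\label{eq:frob}
\|W[z]\|_F^2=\sum_{i,l}z_iz_l\langle w_i,w_l\rangle^2\le\sum_iz_i^2|w_i|^2.
\end{equation}
In particular $\tau\le d$.

If $j\in B$, then $|\det U_B|$ is the volume spanned by the vectors $P_ju_i$, $i\in B\setminus j$. The Cauchy--Binet formula in $u_j^\perp$ therefore gives
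\begin{equation}\label{eq:palm}
\E_j\prod_{i\in I\setminus j}(1+z_i)=\det(\Id+W[z]).
\end{equation}
Thus the denominator of $\zeta$ is $\det(\Id-\eta R)$, and $i\ne j$ belongs to $I$ with conditional probability $|w_i|^2$.

We shall use the inequalities $-x-0.56x^2\le\ln(1-x)\le-x$, valid for $|x|\le1/7$. First,
$$\E_j\ln\zeta=\sum_i|w_i|^2\ln(1-\eta r_i)-\ln\det(\Id-\eta R)\ge-\eta\tr R-0.56\eta^2d+\eta\tr R,$$
which is the first claim. Next, by \eqref{eq:palm} and the inequality $\ln\det M\le\tr(M-\Id)$ for positive definite $M$,
$$\ln\E_j\zeta^2=\ln\det\big(\Id-2\eta R+\eta^2W[r^2]\big)-2\ln\det(\Id-\eta R)\le\eta^2(d+1.12\tau).$$
The right side is less than $0.044$, and $e^x-1\le1.025x$ on $[0,0.044]$. Since $\E_j\xi^2=\E_j\zeta^2-1$, the second claim follows.

For the third, put $z_i:=(1-\eta r_i)\chi(r_i)$. Apply \eqref{eq:palm} to the factors $(1-\eta r_i)e^{\epsilon\chi(r_i)}$ and differentiate at $\epsilon=0$. This gives $\E_j[\zeta L]=\tr((\Id-\eta R)^{-1}W[z])$. Subtracting $\E_jL=\sum_i|w_i|^2\chi(r_i)$, we obtain
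\begin{equation}\label{eq:xiL}
\E_j[\xi L]=-\eta\sum_i|w_i|^2r_i\chi(r_i)+\eta\tr\big(R(\Id-\eta R)^{-1}W[z]\big).
\end{equation}
By Lemma 2, $\chi(r)/r$ lies in $[1-\beta,1]$ for $0<r\le1$, and in $[1-2\beta,1]$ for $-1\le r<0$. The sum in \eqref{eq:xiL} is therefore at least $(1-2\beta)d$.

These ranges, with $\eta\le1/7$ and $\beta\le3/28$, also show that $|z_i-0.95r_i|\le0.2|r_i|$. By \eqref{eq:frob}, $\|W[z]\|_F\le\sqrt\tau+0.2\sqrt d$. The trace in \eqref{eq:xiL} is thus at most
$$\tfrac76\sqrt\tau\,(\sqrt\tau+0.2\sqrt d)\le\tfrac76(2\tau+0.01d).$$
Since $\frac{14}3\eta\le\frac23$ and $\frac7{300}<0.024$, the third claim follows. $\square$

\section{Proof of Theorem 2}

By Lemma 1, we may replace $A$ by a $p$-frame $U$. Let $\nu_j$ be the mass function of $X_j$, and put $\nu(x):=\prod_j\nu_j(x_j)$. We may assume that $\nu(x)>0$ on $F$. In this section $C$ denotes positive constants depending only on $K$.

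We build the arrangement from exponential tilts. Let
$$\Lambda_j(\alpha):=\ln\E\,e^{\alpha(X_j-\E X_j)/\sigma_j},\qquad\nu_{j,\alpha}(k):=\nu_j(k)\,e^{\alpha(k-\E X_j)/\sigma_j-\Lambda_j(\alpha)}.$$
Up to translation, the allowed distributions are finitely many uniform ones and the geometric ones with parameter in a compact subinterval of $(0,1)$. Hence there is $\alpha_0=\alpha_0(K)>0$ such that $\Lambda_j(\alpha)\le\alpha^2/2+C|\alpha|^3$ for $|\alpha|\le\alpha_0$. Define
$$Q_j(\alpha,k):=\sum_{a\le k}\nu_{j,\alpha}(a),\qquad J_j(\alpha,k):=-\frac{\partial Q_j}{\partial\alpha}=\frac1{\sigma_j}\sum_{a\le k<b}(b-a)\,\nu_{j,\alpha}(a)\,\nu_{j,\alpha}(b).$$
If $k$ and $k+1$ are in the support of $\nu_j$, then $J_j(\alpha,k)>0$, and $\ln J_j(\alpha,k)+2\Lambda_j(\alpha)$ is convex in $\alpha$. Otherwise $J_j(\cdot,k)=0$. Finally, put
$$\delta_j(k):=\frac{J_j(0,k-1)+J_j(0,k)}{2\sigma_j\nu_j(k)},\qquad M(x):=\frac1p\sum_j\sigma_j\delta_j(x_j)\,u_ju_j^T.$$

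\begin{Lem}[Weighted LYM inequality]
We have
$$\sum_{x\in F}\nu(x)\det M(x)\le(2\pi p)^{-m/2}e^{Cm/\sqrt p}.$$
\end{Lem}

{\sl Proof.}\quad Let $\psi(s):=\alpha_0\tanh(s/\alpha_0)$. For $t\in\R^m$, write $t_j:=\langle u_j,t\rangle$ and $\alpha_j:=\psi(t_j)$. Let $\omega_1,\dots,\omega_n$ be independent and uniform on $(0,1)$. Let $\mathcal E_x$ be the event that some $t$ satisfies
\begin{equation}\label{eq:cell}
Q_j(\alpha_j,x_j-1)<\omega_j<Q_j(\alpha_j,x_j)\qquad(1\le j\le n).
\end{equation}
Each $Q_j$ is nonincreasing in $\alpha$. As in section 4, it follows that the events $\mathcal E_x$, $x\in F$, are disjoint.

Fix $x$. Consider data consisting of a basis $B$, a point $t$, nonzero numbers $s_j$ for $j\in B$, and numbers $\omega_j$ satisfying \eqref{eq:cell} for $j\notin B$. For $j\in B$, put $k_j:=x_j-1$ if $s_j>0$, and $k_j:=x_j$ if $s_j<0$. We allow only those signs for which $J_j(0,k_j)>0$. Map the data to $(\omega,c)$ by setting
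$$\omega_j:=Q_j(\alpha_j,k_j)\quad(j\in B),\qquad c:=U_Bs.$$
Moving each $t_j$, $j\in B$, slightly in the direction of $s_j$ shows that $\omega\in\mathcal E_x$.

If data with $(B',t',s')$ have the same image, then $s_j(t_j'-t_j)\ge0$ for $j\in B$, so $\langle c,t'-t\rangle\ge0$. By symmetry equality holds, which forces $t=t'$. Then $B=B'$ and $s=s'$. So the map is injective, and its absolute Jacobian is $\det(U_B)^2\prod_{j\in B}\psi'(t_j)J_j(\alpha_j,k_j)$. Give $c$ a normal distribution with identity covariance and any mean $c_0$. We obtain
$$\PP[\mathcal E_x]\ge\sum_B\det(U_B)^2\iint\varphi_m(U_Bs-c_0)\prod_{j\in B}\psi'(t_j)J_j(\alpha_j,k_j)\prod_{j\notin B}\nu_{j,\alpha_j}(x_j)\,ds\,dt.$$

We apply Jensen's inequality with the following distribution. Choose $B$ with probability
$$\frac{\det(U_B)^2\prod_{j\in B}\sigma_j\delta_j(x_j)}{p^m\det M(x)}.$$
Given $B$, let the $s_j$ be independent, with densities $\varphi(s_j)J_j(0,k_j)/(\sigma_j\delta_j(x_j)\nu_j(x_j))$. Independently, let $t$ have distribution $N(0,\Id/p)$. Take $c_0:=\E\,U_Bs$. Then
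\begin{align*}
\ln\PP[\mathcal E_x]\ \ge\ &\ln\big(p^m\nu(x)\det M(x)\big)+\frac m2\ln\frac{2\pi e}p+\frac12\E\big[|s|^2-|U_Bs-c_0|^2\big]\\
&+\E\sum_{j\in B}\ln\frac{\psi'(t_j)J_j(\alpha_j,k_j)}{J_j(0,k_j)}+\E\sum_{j\notin B}\ln\frac{\nu_{j,\alpha_j}(x_j)}{\nu_j(x_j)}.
\end{align*}

The first expectation is nonnegative. Indeed, $\PP[j\in B]=N_{jj}$ and $\PP[i,j\in B]=N_{ii}N_{jj}-N_{ij}^2$ for $i\ne j$, where $N$ is an orthogonal projection matrix \cite{Lyons}. If $\bar s_j$ is the mean of $s_j$ given $j\in B$, that expectation equals $\sum_{i,j}N_{ij}^2\langle u_i,u_j\rangle\bar s_i\bar s_j$, and the Schur product theorem applies.

Next, $\E\alpha_j=0$, $\ \E\ln\psi'(t_j)\ge-C/p$, and $\E\Lambda_j(\alpha_j)\le1/(2p)+Cp^{-3/2}$. By the convexity of $\ln J_j+2\Lambda_j$, the last two expectations total at least
$$-\frac{Cm}p-(n+m)\Big(\frac1{2p}+Cp^{-3/2}\Big)\ge-\frac m2-\frac{Cm}{\sqrt p}.$$
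Hence $\PP[\mathcal E_x]\ge\nu(x)\det M(x)\,(2\pi p)^{m/2}e^{-Cm/\sqrt p}$. Summing over $F$ proves the lemma. $\square$

\begin{Lem}
For $\ell:=\lceil\sqrt p\,\rceil$, we have $\E(\det M(X))^{-\ell}\le C^m\prod_j\sigma_j^{-\ell/p}$.
\end{Lem}

{\sl Proof.}\quad Since $\sum_kJ_j(0,k)=\sigma_j$, the variable $\delta_j:=\delta_j(X_j)$ has mean $1$. For a geometric distribution $\nu_j(k)=(1-q)q^k$, direct calculation gives
$$\delta_j(k)=\frac{(1-q)(k+(k+1)q)}{2q}.$$
For each of the finitely many uniform distributions, $\delta_j$ is positive and bounded. Thus in all cases $\delta_j\ge a$ and $\E\delta_j^2\le C$, for some $a=a(K)>0$.

Let $\bar\delta_j$ be the average of $p$ independent copies of $\delta_j$. We have $y^{-\ell}\le1+e^{\ell(1-y)/a}$ for $y\ge a$. Also, since $\delta_j\ge0$, we have $\E e^{s(1-\delta_j)}\le e^{s^2\E\delta_j^2/2}$ for $s\ge0$. It follows that
$$\E\,\bar\delta_j^{-\ell}\le1+e^{C\ell^2/p}\le C.$$

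The geometric Brascamp--Lieb inequality \cite{BL,Barthe} states that, for a $p$-frame $U$ and nonnegative measurable functions $\phi_j$ on $\R^k$,
$$\int_{\R^{m\times k}}\prod_j\phi_j(Y^Tu_j)\,dY\le\prod_j\Big(\int_{\R^k}\phi_j^p\Big)^{1/p}.$$
Take $k=2\ell$ and $\phi_j(y):=\E\exp(-\pi\sigma_j\delta_j|y|^2/p)$. The left side is $\E(\det M(X))^{-\ell}$, while $\int\phi_j^p=\E(\sigma_j\bar\delta_j)^{-\ell}$. Since $n=pm$, the lemma follows. $\square$

{\sl Proof of Theorem 2.}\quad Put $\Theta:=(2\pi p)^{-m/2}\prod_j\sigma_j^{-1/p}$. By H\"older's inequality and Lemmas 7 and 8,
$$\PP[X\in F]\le\Big(\sum_{x\in F}\nu(x)\det M(x)\Big)^{\frac\ell{\ell+1}}\Big(\E(\det M(X))^{-\ell}\Big)^{\frac1{\ell+1}}\le\Theta^{\frac\ell{\ell+1}}\,e^{Cm/\sqrt p}.$$
Since $\Theta\ge(2\pi pK)^{-m/2}$, we have $\Theta^{-1/(\ell+1)}\le\exp(Cm\ln p/\sqrt p)$. This proves the theorem. $\blacksquare$

\end{document}
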